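# On a Virtual Network Function Placement and Routing problem: a short proof that the split-path relaxation dominates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Addis, Carello, De Bettin and Gao compared two formulations of a single-service Virtual Network Function placement and routing problem: the split-path formulation SP, and the formulation VNFPR, which uses node labels. Their main theorem maps solutions of the continuous relaxation of SP to solutions of the relaxation of VNFPR. We give a short proof in which the labels are an average of topological orders. We assume, as their argument does, that each demand has distinct endpoints and that the VNFPR constraint linking assignment to routing is not imposed at the origin. The map applies to every feasible solution and preserves location, assignment and cost. It changes the routing only by removing flow from cycles, and an example shows that this cannot always be avoided.

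## 1 Introduction

When network services run as software on generic servers, an operator has to decide where to install the Virtual Network Functions (VNFs) and how to route each demand through one of them. Integer programming models of this problem differ mainly in how they force a route to visit its VNF. The formulation SP cuts the route in two at the serving node. The formulation VNFPR keeps the route whole and excludes cycles by means of node labels.

The main theorem of Addis, Carello, De Bettin and Gao [2, Theorem 5.1] maps the "minimal-routing" solutions of the continuous relaxation of SP to equivalent solutions of the relaxation of VNFPR. Its purpose is to show that the SP bound is never the weaker one. The difficulty lies in finding the labels. In [2] the routing is decomposed into paths and cycles, the cycles are classified, and the flow on those hosting a service is bounded. Path nodes and cycle nodes then receive labels by different rules, which are checked case by case.

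The goal of this paper is to replace that construction by one observation. Once each sub-path flow is free of cycles, their sum is an average of acyclic arc sets. Every acyclic set has valid labels, namely a topological order, and the label constraints are linear. The average of these orders is therefore valid too.

The result covers all feasible solutions, so no minimal-routing hypothesis is needed. Two points of the statement in [2] require care. The linking constraint must not be imposed at the origin of a demand (Remark 3.1). Also, equivalence of routings must allow flow to be removed from cycles, since arc-by-arc equality is false in general (Section 4.2).

Section 2 reviews earlier work and Section 3 recalls the problem and the two models. Section 4 contains the proof, followed by a discussion of the routing on which the proof does not depend. Conclusions are drawn in Section 5.

## 2 Related work

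Earlier work falls into two groups: comparisons of VNF models and studies of label constraints.

In the first group, the comparison of SP and VNFPR appears in the preprint [2] and is developed in the journal article [1]. Our numbering, and all our comments on statements and proofs, refer to [2]; we have not compared them with the text of [1]. We take from [2] the idea of adding the two sub-path flows and the verification of the constraints without labels, which we repeat as Step 1 of our proof.

In the second group, the label constraints are those of Miller, Tucker and Zemlin [5]. Padberg and Sung [6] compared their relaxation with others for the travelling salesman problem, and Taccari [7] compared formulations for elementary paths. The work closest in spirit to ours is Velednitsky's short proof [8] that subtour elimination inequalities imply the existence of labels, which he obtains as shortest-path distances. SP does not imply those inequalities, so his result does not give the theorem. We borrow his construction only for the supplementary Property 4.2.

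Our remaining tools are standard: cancelling cycles and ordering acyclic graphs [3], and rounding all variables with one common threshold (see, e.g., [4]). Our contribution is to apply the threshold to the two sub-path flows from opposite ends of the unit interval.

## 3 Problem description and mathematical formulation

The network is a directed graph $G(N,A)$ with $n=|N|$ nodes and arc capacity $u$. A VNF instance of capacity $q$ can be installed at any node. Each demand $k\in D$ has bandwidth $d_k\ge 0$, an origin $o_k$ and a destination $t_k\neq o_k$. It must follow a simple path that visits the instance assigned to it, and the number of instances is minimized.

| Variable | Meaning | Model |
|---|---|---|
| $y_i$ | an instance is installed at $i$ | both |
| $z_i^k$ | demand $k$ is served at $i$ | both |
| $x^{k1}_{ij}$, $x^{k2}_{ij}$ | demand $k$ uses $(i,j)$ before, respectively after, being served | SP |
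| $x^k_{ij}$ | demand $k$ uses $(i,j)$ | VNFPR |
| $\pi_i^k$ | label of node $i$ for demand $k$ | VNFPR |

We work only with the continuous relaxations. The labels are real and all other variables lie in $[0,1]$. For a vector $g$ indexed by arcs, $\mathrm{in}_i(g)$ and $\mathrm{out}_i(g)$ denote its sums over the arcs entering and leaving $i$. Paths and cycles are directed. Each constraint holds for all values of its free indices unless stated otherwise.

Both models minimize $\sum_{i\in N}y_i$ subject to

$$\sum_{i\in N}z_i^k=1, \tag{1}$$

$$z_i^k\le y_i, \tag{2}$$

$$\sum_{k\in D}d_kz_i^k\le q. \tag{3}$$

The link capacity constraints of SP and VNFPR are, respectively,

$$\sum_{k\in D}d_k\,(x_{ij}^{k1}+x_{ij}^{k2})\le u, \tag{4}$$

$$\sum_{k\in D}d_k\,x_{ij}^{k}\le u. \tag{5}$$

The routing constraints follow, with $[\,\cdot\,]$ equal to 1 if the condition holds and to 0 otherwise.

**SP:**

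$$\mathrm{out}_i(x^{k1})-\mathrm{in}_i(x^{k1})=[i=o_k]-z_i^k, \tag{6}$$

$$\mathrm{out}_i(x^{k2})-\mathrm{in}_i(x^{k2})=z_i^k-[i=t_k], \tag{7}$$

$$\mathrm{in}_i(x^{k1}+x^{k2})\le 1, \tag{8}$$

$$\mathrm{out}_i(x^{k1}+x^{k2})\le 1. \tag{9}$$

**VNFPR:**

$$\mathrm{out}_i(x^{k})-\mathrm{in}_i(x^{k})=[i=o_k]-[i=t_k], \tag{10}$$

$$z_i^k\le \mathrm{in}_i(x^k)\qquad (i\ne o_k), \tag{11}$$

$$\pi_j^k\ge \pi_i^k+x_{ij}^k-n\,(1-x_{ij}^k)\qquad ((i,j)\in A). \tag{12}$$

**Remark 3.1.** In [2], constraint (11) is printed for all $i\in N$. However, it is verified there only for $i\ne o_k$, and the VNFPR solution in Table 5 of that paper serves a demand at its origin with no entering flow. The exception is necessary: on the graph with the single arc $(o_k,t_k)$, SP allows $z^k_{o_k}=1$, although no flow can enter $o_k$.

## 4 Relation between the two relaxations

### 4.1 The main theorem

**Definition 4.1.** A feasible solution of the relaxation of SP is *reduced* if none of the flows $x^{k1}$, $x^{k2}$ is positive on all arcs of a cycle. The sum $x^{k1}+x^{k2}$ may still contain cycles.

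**Property 4.1.** Every feasible solution of the relaxation of SP can be made reduced by removing flow from cycles, without changing $y$ or $z$.

*Proof.* If one of the flows is positive on all arcs of a cycle, subtract its minimum on the cycle from each of these arcs. The left-hand sides of (6) and (7) do not change, and those of (4), (8) and (9) do not increase. One more variable becomes zero, so this can be repeated only finitely often. ■

**Theorem 4.1.** Let $(x^1,x^2,y,z)$ be any feasible solution of the relaxation of SP. Reduce it by Property 4.1, which changes nothing if it is already reduced, and set

$$x^k=x^{k1}+x^{k2}\qquad(k\in D).$$

Then there are labels $\pi_i^k\in[0,n-1]$ such that $(x,y,z,\pi)$ is feasible for the relaxation of VNFPR. This solution has the same location, assignment and cost as the given one. In particular, the SP bound is at least the VNFPR bound.

*Proof.* The objective and constraints (1)–(3) are common to both models, and (4) becomes (5). The other constraints concern one demand at a time, so we fix $k$ and omit it.

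*Step 1: constraints without labels.* By (8), $x_{ij}\le1$ on every arc. Adding (6) and (7) gives (10). For $i\ne o$, equation (6) gives $z_i\le\mathrm{in}_i(x^1)\le \mathrm{in}_i(x)$, which is (11).

*Step 2: $x$ is an average of acyclic sets.* Any two consecutive arcs $(l,i)$ and $(i,j)$ satisfy

$$x^2_{li}+x^1_{ij}\le \mathrm{in}_i(x^2)+\mathrm{out}_i(x^1)\le 1. \tag{13}$$

Indeed, if $i\neq o$, then $\mathrm{out}_i(x^1)\le\mathrm{in}_i(x^1)$ by (6), and (8) applies. If $i=o$, then $i\neq t$, so $\mathrm{in}_i(x^2)\le\mathrm{out}_i(x^2)$ by (7), and (9) applies.

For $\theta\in(0,1)$, call an arc $a$

$$\textit{red}\ \text{ if }\ x^1_a>\theta,\qquad\qquad \textit{blue}\ \text{ if }\ x^2_a>1-\theta .$$

Let $A_\theta$ be the set of coloured arcs and $\chi^\theta$ its incidence vector. An arc $a$ is red for $\theta\in(0,x_a^1)$ and blue for $\theta\in(1-x_a^2,1)$. These intervals are disjoint because $x_a\le 1$, so

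$$x=\int_0^1\chi^\theta\,d\theta. \tag{14}$$

By (13), a blue arc is never followed by a red one. Hence any cycle in $A_\theta$ has a single colour. A reduced solution has no such cycle, so $A_\theta$ is acyclic.

*Step 3: labels.* For each of the finitely many distinct sets $A_\theta$, choose a topological order, that is, a numbering $\pi^\theta$ of the nodes by $0,\dots,n-1$ that increases along the arcs of $A_\theta$. Every arc $(i,j)\in A$ satisfies

$$\pi^\theta_j-\pi^\theta_i\ \ge\ \chi^\theta_{ij}-n\,(1-\chi^\theta_{ij}),$$

since the right-hand side is $1$ on $A_\theta$ and $-n$ elsewhere. Integrating over $\theta$ and using (14), we see that $\pi=\int_0^1\pi^\theta\,d\theta$ satisfies (12). ■

The SP bound can be strictly larger, as shown in [2]. Here is a smaller instance. Take the path on nodes $1,2,3,4$ with arcs in both directions, unit demands $1\to2$ and $4\to3$, and $u=q=2$.

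In SP, constraints (6)–(8) allow no flow of the first demand to leave its destination 2. Summing (6) over nodes 3 and 4 then shows that this demand is served entirely in $\{1,2\}$. Thus $y_1+y_2\ge1$, and by symmetry $y_3+y_4\geq 1$. The SP bound is 2.

In VNFPR, take $y_2=y_3=\frac12$ and assign half of each demand to each of these nodes. Route each demand on its direct arc and add $\frac12$ on both $(2,3)$ and $(3,2)$. Label its origin 0 and the other nodes 1. This is a feasible solution of cost 1.

### 4.2 Impact of cycles on the routing

In [2], the routing of a demand is decomposed into simple origin–destination paths and cycles. A cycle is called *service-free* if $z$ vanishes on those of its nodes that lie on none of the paths. Definition 5.2 there calls a solution minimal-routing if all its cycles are service-free, whereas the proof of Theorem 5.1 deals with cycles that host a service. Theorem 4.1 applies under either reading. Under neither can the routing always be kept arc by arc.

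**Remark 4.1.** Take four nodes $o,t,v,w$, one demand from $o$ to $t$, and $d=u=q=1$. For $0\le\varepsilon<\frac15$, let $z_o=1-\varepsilon$, $z_w=\varepsilon$, $z_v=z_t=0$ and $y=z$, with the following arcs and flows.

| | $(o,t)$ | $(o,v)$ | $(v,w)$ | $(w,v)$ | $(v,t)$ |
|---|---|---|---|---|---|
| $x^1$ | $0$ | $\varepsilon$ | $1-\varepsilon$ | $1-2\varepsilon$ | $0$ |
| $x^2$ | $1-\varepsilon$ | $0$ | $0$ | $\varepsilon$ | $\varepsilon$ |

This solution is feasible for the relaxation of SP. Its only cycle, $v\to w\to v$, is service-free for $\varepsilon=0$ and hosts a service for $\varepsilon>0$. In both cases $x=x^1+x^2$ equals $1-\varepsilon$ on the two arcs of the cycle. Adding their constraints (12) gives $0\ge 2(1-5\varepsilon)$, which is false. So no labels exist for the unchanged routing.

Some flow must therefore be removed from cycles. The next property, which is not needed for Theorem 4.1, shows that the paths of the decomposition can always be left intact.

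**Property 4.2.** Take any feasible solution of the relaxation of SP and, for each demand, any decomposition of $x^{k1}+x^{k2}$ into flows on simple $o_k$–$t_k$ paths and on cycles. The relaxation of VNFPR has a feasible solution with the same $y$ and $z$, whose routing consists of the same path flows and a nonnegative circulation no larger, on any arc, than the original one.

*Proof.* Fix a demand. Let $g$ be the sum of its path flows, and let $x$ denote the current value of $x^1+x^2$. Remove flow from cycles of $x^1$ or $x^2$ as in Property 4.1, each time by the largest amount that keeps $x^1\ge0$, $x^2\ge0$ and $x\ge g$. Stop when no positive amount can be removed. Each step makes one more of these inequalities permanently tight, so the process ends.

The solution remains feasible for SP, so (5), (10) and (11) hold as before, and $x-g$ is a circulation of the required kind. To find labels, we first show that every cycle $C$ satisfies

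$$\sum_{e\in C}x_e\le |C|-1. \tag{15}$$

If $o$ lies on $C$, this holds because (9) and (10) give $\mathrm{in}_o(x)=0$. Otherwise there are two cases.

- *$x_e>g_e$ for all $e\in C$.* Since the process has stopped, each of $x^1$ and $x^2$ vanishes somewhere on $C$. So $C$ is never entirely red or entirely blue, and by Step 2 it is contained in no $A_\theta$. Then (14) gives (15).

- *$x_a=g_a$ for some $a\in C$.* Follow a path of the decomposition that uses $a$ backwards from $a$. As the path is simple and starts outside $C$, it joins $C$ at the head of some $e\in C\setminus\{a\}$, through an arc other than $e$. By (8), the paths entering that node through arcs other than $e$ carry at most $1-x_e$ in total. Hence $x_a=g_a\le\sum_{e\in C\setminus\{a\}}(1-x_e)$, which is (15).

We finish as in [8]. Give each arc $e$ the weight $(n+1)x_e-n\le 1$. By (15), a cycle $C$ has weight at most $|C|-n-1<0$. So the largest weight $\pi_j$ of a walk ending at $j$, the empty walk included, is attained by a simple path and lies in $[0,n-1]$. Extending a best walk to $i$ by the arc $(i,j)$ gives (12). ■

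## 5 Conclusions

With distinct endpoints for each demand and with (11) imposed away from the origin, the dominance of SP over VNFPR follows from the local inequality (13). This inequality makes the routing of a reduced solution an average of acyclic arc sets, and averaging their topological orders gives the labels. Location, assignment and cost are always preserved. The routing is preserved exactly for reduced solutions, and up to a circulation in general.

The proof leaves $y$ and $z$ untouched and never increases an arc flow. The dominance therefore persists when both models receive the same additional constraints on $y$ and $z$, or the same upper bounds on nonnegative combinations of total arc flows. This includes all the valid inequalities of [2, Section 5.2].
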